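# Velocity History Turns a Memorizing Flow into a Minimax-Optimal Generator

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact minimizer of the empirical flow matching (FM) loss memorizes: its ordinary differential equation (ODE) carries noise onto the $n$ training points. We show that a few-step solver with velocity history, applied to this same frozen field, generalizes at the best possible rate. Suppose the data have an $s$-Hölder density, bounded below, on an unknown smooth closed connected manifold of dimension $d\ge3$. For the classical $k$-step Adams–Bashforth rule with $k>s+1$ and $N\le(n/\log^2n)^{1/d}$ uniform steps, the error in every finite-order Wasserstein distance is
$$O\big(N^{-(s+1)}+N^{d/2-1}n^{-1/2}\big).$$
Taking $N\asymp n^{1/(2s+d)}$ gives the minimax rate $n^{-(s+1)/(2s+d)}$ with no logarithmic factor, no regularization of the field, and no manifold estimation. The second term is sharp, so further steps provably hurt. In contrast, on the sphere, every sampler that ends with an empirical conditional mean has error at least of order $n^{-2/d}$, whatever its grid and however much isotropic noise it adds.

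## 1 Introduction

Flow matching generates samples by integrating a learned velocity field [2, 3]. Li et al. [1] observe that an Euler step returns a conditional mean and therefore loses variation. Their sampler, SADrift, compensates with past velocities and calibrated noise, and they bound its one-step error under the population field. Their experiments raise a question that such an analysis cannot address. History supplies almost all of the gain, and with 20 function evaluations (NFE) their sampler scores better than runs of the same model with 100 or 250. Can a coarse solver with history be better than the ODE it approximates, and by how much?

We answer this for the field that attains the minimum of the training loss. Exact integration of that field reproduces the training set [4, 5]. Generalization is therefore usually attributed to a modification of the field, made by the network or by explicit smoothing [5, 6].

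Most statistical guarantees follow the same view. Nearly minimax rates are known for suitably restricted networks, in Euclidean space [7, 10] and on manifolds [8, 9], and [11] combines a fitted field with Runge–Kutta sampling. Divol [12] attains the minimax Wasserstein rate on unknown manifolds with a dedicated estimator that first reconstructs the manifold. The closest results use the Gaussian-smoothed empirical measure [14, 15], whose second-order bias limits optimality to low smoothness. Farghly et al. [16] identify coarse discretization as a source of regularization through algorithmic stability. Cancelling smoothing bias is also an old idea, either by extrapolating in the bandwidth [17] or by moving the data points [18], with recent score-based versions [19, 20]. We know of no earlier result in which an unmodified ODE solver makes the memorizing field optimal at every smoothness.

The mechanism is as follows. With step size $h$, the last update sees the training set through Gaussian windows of widths about $h,2h,\dots,kh$, and extrapolates to width zero. The step size thus acts as a bandwidth, and the history length as the order of a kernel. Because each trajectory is extrapolated separately, the output is a probability distribution. The same extrapolation cancels the noise normal to the manifold and the inward bias caused by curvature.

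We prove three results. First, conditional-mean concentration imposes a statistical barrier that finer grids and isotropic noise cannot remove (Proposition 3.1). Second, velocity history attains the minimax rate on unknown manifolds (Theorem 3.2). Third, beyond the optimal budget, the error grows polynomially with the number of steps for every distribution in the class (Theorem 3.3).

## 2 Preliminaries

We recall the empirical FM field, specify the data model, and state two benchmarks.

### 2.1 Linear flow matching and the empirical field

Let $X\sim\mu$ and $\epsilon\sim\mathcal N(0,I_D)$ be independent, and write $\tau=1-t$. Let $p_t$ be the density of $tX+\tau\epsilon$. Let $m(x,t)$ and $\Sigma(x,t)$ be the mean and covariance of $X$ given $tX+\tau\epsilon=x$. The population velocity and its Jacobian satisfy
$$v=\frac{m-x}{\tau},\qquad J=\nabla_xv=\frac1\tau\Big(\frac{t}{\tau^2}\Sigma-I\Big),\qquad \partial_tp_t+\nabla\cdot(p_tv)=0.\tag{1}$$

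Let $X_1,\dots,X_n$, with $n\ge2$, be independent draws from $\mu$, with empirical measure $\mu_n$. A subscript $n$ means that $\mu$ is replaced by $\mu_n$. The minimizer of the empirical FM loss is then
$$v_n=\frac{m_n-x}{\tau},\qquad m_n(x,t)=\frac{\sum_lX_l\,e^{-|x-tX_l|^2/2\tau^2}}{\sum_le^{-|x-tX_l|^2/2\tau^2}}.\tag{2}$$
Its exact flow has marginals $p_{n,t}$ and terminal law $\mu_n$.

### 2.2 Data on an unknown manifold

Let $M\subset\mathbb R^D$ be a compact connected $C^\infty$ submanifold without boundary, of dimension $d\ge3$. Fix $s>0$. The class $\mathcal F$ consists of the probability measures $\mu=f\,\mathrm{vol}_M$ with
$$f\ge1/B,\qquad \|f\|_{C^s}\le B.$$
The norm is taken in a fixed finite atlas. It bounds the derivatives up to order $\lceil s\rceil-1$, and the Hölder constants of exponent $s-\lceil s\rceil+1$ of the highest ones. We take $B$ large enough that the uniform density satisfies both conditions with $B/2$.

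We write $\mu[\phi]=\int\phi\,d\mu$, and $W_q$ for the Wasserstein distance of order $q$ in $\mathbb R^D$. Constants $c,C$ may depend on $M,D,s,B,q$ and the solver, but never on $f$, $n$ or the number of steps.

### 2.3 The memorization rate and the minimax rate

Let $\varrho(x)=\min_l|x-X_l|$. A ball of radius $r$ has $\mu$-mass at most $Cr^d$. Hence, for every training set,
$$W_1(\mu_n,\mu)\ge\mu[\varrho]\ge cn^{-1/d}.\tag{3}$$
This is the error of exact integration. For arbitrary estimators $\tilde\mu$, even ones that know $M$, the benchmark is
$$\inf_{\tilde\mu}\sup_{\mu\in\mathcal F}\mathbb E\,W_1(\tilde\mu,\mu)\ge cn^{-\frac{s+1}{2s+d}}.\tag{4}$$
This bound is standard [12, 13], and Appendix D recalls its proof. For $d\ge3$, the rate in (4) is polynomially faster than that in (3).

## 3 Method

We first show what a final conditional mean costs. We then define the history sampler and determine its error.

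### 3.1 Conditional-mean concentration as a statistical barrier

On any grid, the last Euler step returns $x+\tau v_n(x,t)=m_n(x,t)$, which lies in the convex hull of the training set. The same holds for every deterministic or stochastic sampler that finishes by returning $m_n$, or an average of values of $m_n$.

**Proposition 3.1 (Conditional-mean barrier).** *Let $M$ be the unit $d$-sphere, let $\mu\in\mathcal F$, and fix any training set. Let $y$ be a random point of its convex hull and $\nu\ge0$ a random scale. Let $g\sim\mathcal N(0,I_D)$ be independent of $(y,\nu)$. Then*
$$W_1\big(\mathrm{Law}(y+\nu g),\mu\big)\ge cn^{-2/d}.$$

To pass this barrier, a sampler must leave the convex hull in the right direction. Extrapolation from past velocities can do so.

### 3.2 Few-step sampling with velocity history

Let $h=1/N$, $t_i=ih$ and $\tau_i=1-t_i$. The $k$-step Adams–Bashforth rule integrates the polynomial that interpolates the last $k$ velocities [22]:
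$$x_{i+1}=x_i+h\sum_{j=0}^{k-1}b_j\,v_n(x_{i-j},t_{i-j}),\qquad b_j=\int_0^1\prod_{\substack{0\le l<k\\ l\ne j}}\frac{\theta+l}{l-j}\,d\theta.\tag{5}$$
The weights sum to one. Rules of this type are in common use for diffusion sampling [21]. For $k=2$, Eq. (5) is the deterministic limit of SADrift with zero memory coefficient [1, Appendix D].

**Algorithm 1** History sampler on the empirical field

1. Draw $x_0=\epsilon\sim\mathcal N(0,I_D)$.
2. Compute $x_1,\dots,x_{k-1}$ with a fixed explicit Runge–Kutta method of order $k$ whose nodes lie in $[0,1]$ and equal the row sums of its tableau. Extrapolated Euler is one example.
3. For $i=k-1,\dots,N-1$, apply Eq. (5).
4. Return $x_N$.

The algorithm uses $N+O_k(1)$ evaluations and no information about $M$. We write $\hat\mu_{n,N}$ for the law of $x_N$ given the training set.

### 3.3 Statistical effect of velocity history

**Theorem 3.2 (Minimax generalization).** *Let $k>s+1$ and $1\le q<\infty$. For all $\mu\in\mathcal F$ and $2k\le N\le(n/\log^2n)^{1/d}$,*
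$$\big(\mathbb E\,W_q^q(\hat\mu_{n,N},\mu)\big)^{1/q}\le C\Big(N^{-(s+1)}+\frac{N^{d/2-1}}{\sqrt n}\Big).\tag{6}$$
*In particular, for large $n$, the choice $N=\lceil n^{1/(2s+d)}\rceil$ attains the minimax rate (4).*

The second term describes the actual error of the sampler.

**Theorem 3.3 (Additional steps hurt).** *Let $k>s+1$. There are constants $K,n_0$ such that, for all $\mu\in\mathcal F$, $n\ge n_0$ and $Kn^{1/(2s+d)}\le N\le(n/\log^2n)^{1/d}$,*
$$c\,\frac{N^{d/2-1}}{\sqrt n}\le\big(\mathbb E\,W_2^2(\hat\mu_{n,N},\mu)\big)^{1/2}\le C\,\frac{N^{d/2-1}}{\sqrt n}.\tag{7}$$

Classical convergence theory does not give these results. The field is singular at $t=1$, and the solver must end up much closer to $\mu$ than the exact solution does. We split time at $\tau\approx N^{-a}$ for a small $a>0$.

Before that time, trajectories can separate rapidly, so we compare densities and show that the solver follows the *empirical* marginals (Appendix A). Afterwards, we show that it follows the *population* trajectories. These are one degree smoother than the density up to $t=1$ (Appendix B). The singular part of the Jacobian acts only in the normal directions, where it does not amplify errors by more than a constant (Appendix C). Appendix D proves the lower bounds.

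## 4 Consequences for few-step sampling

### 4.1 Comparison of samplers on the same field

| Sampler | Wasserstein error |
|---|---|
| Exact integration of $v_n$ | $\gtrsim n^{-1/d}$ |
| Final conditional mean plus isotropic noise, any grid (on the sphere) | $\gtrsim n^{-2/d}$ |
| Algorithm 1 with $k>s+1$ and $N\asymp n^{1/(2s+d)}$ | $\lesssim n^{-(s+1)/(2s+d)}$ |
| Any estimator, worst case | $\gtrsim n^{-(s+1)/(2s+d)}$ |

One stored velocity ($k=2$) already beats exact integration polynomially, and is minimax optimal for every $s<1$. The conditional-mean barrier is passed whenever $s(d-4)>d$. For twice continuously differentiable densities and $d\ge9$, two stored velocities suffice: take $k=3$ and $s$ close to $2$.

### 4.2 The step budget controls memorization

At the optimal budget, generated samples pass the nearest-neighbor test for memorization. Since $\varrho$ is $1$-Lipschitz, the laws of $n^{1/d}\varrho$ under $\hat\mu_{n,N}$ and under $\mu$ have expected $W_1$ distance at most $Cn^{1/d-(s+1)/(2s+d)}$, which tends to zero. Generated points are therefore asymptotically as far from the training set as fresh data are.

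As $N$ increases through the range of Theorem 3.3, the error rises from the minimax rate to $n^{-1/d}(\log n)^{-(d-2)/d}$. This is the memorization rate up to a logarithmic factor.

## Conclusions

A solver with velocity history is also a statistical estimator. On the perfectly fitted FM field, a standard multistep rule with the right number of steps is minimax optimal on unknown manifolds. Exact integration is suboptimal for every smoothness. Samplers that end with a conditional mean are suboptimal on the sphere once $s(d-4)>d$.

**Limitations.** The results concern the exact empirical minimizer. We report no experiments and do not claim that this mechanism accounts for the ImageNet gains in [1]. The constants depend on the manifold and may be large, and the optimal $N$ depends on $s$ and $d$.

## A Stability of the history rule and the early steps

The coefficient $h/\tau_i=1/(N-i)$ has an unbounded sum as $N$ grows. We first show that it causes no instability.

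**Lemma A.1 (Singular recursion).** *Let $\Pi$ be an orthogonal projector, and suppose that*
$$e_{i+1}=e_i-\sum_{j=0}^{k-1}\frac{b_j\,\Pi e_{i-j}}{N-i+j}+g_i\qquad(i_1\le i<I\le N).$$
*Then*
$$\max_{i_1\le i\le I}|e_i|\le C_k\Big(\max_{i_1-k<i\le i_1}|e_i|+\sum_{i_1\le i<I}|g_i|\Big).$$

*Proof.* On $\ker\Pi$ the recursion is a sum, so we may assume $\Pi=I$. By superposition it suffices to treat $g=0$, with arbitrary starting index and starting values.

Let $\bar e_i$ be the running maximum of $|e_j|$, and put $l=N-i$. Then $|e_{i+1}-e_i|\le C\bar e_i/l$, so the first $k-1$ steps increase $\bar e$ by a bounded factor. After those steps, $|e_{i-j}-e_i|\le C\bar e_i/l$ for $j<k$. Since $\sum b_j=1$,
$$e_{i+1}=(1-1/l)\,e_i+O(\bar e_i/l^2).$$
Thus $\bar e_{i+1}\le(1+C/l^2)\bar e_i$, and the product of these factors is bounded. ∎

The curve $\tau\epsilon$ solves $\dot x=-x/\tau$ with constant velocity, so both parts of Algorithm 1 integrate it exactly. Because $m_n$ is bounded, $x_i-\tau_i\epsilon$ is bounded during the starting steps. It then satisfies the recursion of Lemma A.1 with $\Pi=I$ and $|g_i|\le C/(N-i)$. Therefore
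$$|x_i-\tau_i\epsilon|\le C\log N\quad(0\le i\le N),\qquad\text{and in particular}\qquad |x_N|\le C\log N.\tag{8}$$
This proves Theorem 3.2 for bounded $N$. From now on $N$, and hence $n$, is sufficiently large.

The next lemma follows the density ratio along a trajectory, as is done for one-step samplers in [23].

**Lemma A.2 (Early steps).** *There is $a\in(0,1/(2d)]$ with the following property. Let $i_*$ be the last index with $\tau_{i_*}\ge N^{-a}$, and write $t_*=t_{i_*}$ and $\tau_*=\tau_{i_*}$. For every training set, $\epsilon\mapsto x_{i_*}$ is a diffeomorphism of $\mathbb R^D$. Let $\hat p$ be the density of $x_{i_*}$. If $|\epsilon|\le N^{2a}$, then:*

1. *there is a continuous, piecewise $C^1$ curve $\hat x$ on $[0,t_{i_*+k-1}]$ with $\hat x(t_i)=x_i$ and $|\dot{\hat x}-v_n(\hat x,t)|\le h^{s+1}$;*
2. *$|\log\hat p(x_{i_*})-\log p_{n,t_*}(x_{i_*})|\le h^{s+1}$.*

*Proof.* All times considered have $\tau\ge N^{-a}/2$. Derivatives of $m_n$ are sums of products of posterior expectations of polynomials in $(X,x,t,1/\tau)$. So there is $C_1$, depending only on $k$, such that $L=N^{C_1a}$ has two properties for large $N$:

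- It bounds $\|J_n\|$ everywhere, by (1).
- On $\{|x|\le3N^{2a}\}$, it bounds $|\nabla\log p_{n,t}|$ and all derivatives of $v_n$ in $(x,t)$ of orders $0,\dots,k+1$.

Choose $a\le1/(2d)$ with $C_1a(k+2)<k-s-1$. Then $hL\to0$ and $h^kL^{k+2}=o(h^{s+1})$.

*Invertibility.* Let $A_i=\partial x_i/\partial\epsilon$. We claim that $\|A_{i+1}A_i^{-1}-I\|\le C_2hL$. For the starting steps this holds with a constant depending on the tableau, which we take to be at least $2\sum|b_j|$. For later steps,
$$A_{i+1}A_i^{-1}-I=h\sum_jb_j\,J_n(x_{i-j},t_{i-j})\,A_{i-j}A_i^{-1}.$$
By induction $\|A_{i-j}A_i^{-1}\|\le(1-C_2hL)^{-k}\le2$, which proves the claim. Hence $A_{i_*}^{-1}$ is bounded uniformly in $\epsilon$, and Hadamard's global inverse theorem gives the diffeomorphism.

*Defect.* Let $|\epsilon|\le N^{2a}$, so that $|x_i|\le2N^{2a}$ by (8). The pairs $(x_i,A_i)$ are the iterates of Algorithm 1 for the extended system
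$$\dot x=v_n(x,t),\qquad \dot A=J_n(x,t)A.$$
This remains true if every $A_i$ is multiplied on the right by a fixed matrix.

Extend the iterates to a curve $(\hat x,\hat A)$. On a step of type (5), integrate the interpolating polynomial. On a starting step, add to the exact local solution the linear term that makes it reach the next iterate. Then $\hat A(t)A_i^{-1}=I+O(hL)$ for $|t-t_i|\le kh$. Define
$$\rho(t)=|\dot{\hat x}-v_n(\hat x,t)|+\|\dot{\hat A}\hat A^{-1}-J_n(\hat x,t)\|,\qquad \bar\rho_i=\sup_{t<t_i}\rho(t).$$
The Runge–Kutta local error is $O(h^{k+1}L^{k+1})$, so $\rho\le Ch^kL^{k+1}$ on the starting steps.

For $i\ge k-1$, put $\hat z=(\hat x,\hat AA_i^{-1})$. Near $t_i$, its defect in the extended system is comparable to $\rho$. Let $z$ be the exact solution with $z(t_i)=\hat z(t_i)$. On $[t_{i-k+1},t_{i+1}]$ we have $|z^{(k+1)}|\le CL^{k+1}$, and on $[t_{i-k+1},t_i]$ Grönwall's inequality gives $|\hat z-z|\le Ch\bar\rho_i$. The interpolation error formula now yields
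$$|\dot{\hat z}-\dot z|\le C(h^kL^{k+1}+hL\bar\rho_i)\qquad\text{on }[t_i,t_{i+1}].$$
On this interval, the values of the extended field at $\hat z$ and $z$ differ by $O(hL)$ times the same bound. Hence $\rho\le Ch^kL^{k+1}+\bar\rho_i/2$ there. By induction, $\rho\le Ch^kL^{k+1}$ throughout, which proves part 1.

*Density.* By the continuity equation,
$$\frac d{dt}\log\big(p_{n,t}(\hat x)\det\hat A\big)=\nabla\log p_{n,t}\cdot(\dot{\hat x}-v_n)+\operatorname{tr}(\dot{\hat A}\hat A^{-1}-J_n)=O(h^kL^{k+2}).$$
Integrating and using $\hat p(x_{i_*})\det A_{i_*}=p_{n,0}(\epsilon)$ proves part 2. ∎

## B The flow near the manifold

For $t\ge1/2$, put $\xi=x/t$ and $\sigma=\tau/t$, so that $\tau\le\sigma\le2\tau$. Let $P_y$ be the tangent projector at $y\in M$. Compactness and smoothness give
$$|(I-P_y)(X-y)|\le C|X-y|^2\qquad(X,y\in M).\tag{9}$$
Fix a small $r_0$. If $\operatorname{dist}(\xi,M)\le r_0$, then $\xi$ has a unique nearest point $\pi=\pi(\xi)$ in $M$, which depends smoothly on $\xi$. Define
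$$\Delta(X)=\frac{X-\pi}{\sigma},\qquad \omega(X)=\exp\Big(-\frac{|X-\xi|^2-|\pi-\xi|^2}{2\sigma^2}\Big).$$
By (9), for small $r_0$,
$$e^{-3|\Delta|^2/4}\le\omega\le e^{-|\Delta|^2/4},\qquad\text{and hence}\qquad \mu[\omega]\asymp\sigma^d.\tag{10}$$
The posterior of $X$ is $\omega\mu/\mu[\omega]$. Let $\bar\Delta$ and $S$ be the posterior mean and covariance of $\Delta$. Then
$$m=\pi+\sigma\bar\Delta,\qquad v_n-v=\frac{\bar\Delta_n-\bar\Delta}{t},\qquad J_n=\frac{S_n/t-I}{\tau},\qquad \frac{p_{n,t}}{p_t}=\frac{\mu_n[\omega]}{\mu[\omega]}.\tag{11}$$

**Coordinates.** Cover $M$ by compact pieces of finitely many charts $\Psi(u)$, each with a smooth orthonormal normal frame $F(u)$. Write
$$\xi=\Xi(u,\zeta)=\Psi(u)+F(u)\zeta,$$
so that $\pi=\Psi(u)$ and $|\zeta|=\operatorname{dist}(\xi,M)$.

For $b\ge0$, let $\mathcal S^b$ be the class of functions whose derivatives in all variables, including $\sigma\in(0,1]$, satisfy $|\partial^\alpha g|\le C_\alpha\sigma^{-(|\alpha|-b)_+}$. For $i,j\ge0$,
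$$(i-b)_++(j-b)_+\le(i+j-b)_+.\tag{12}$$
By the Leibniz and chain rules, $\mathcal S^b$ is therefore closed under products and under composition with smooth functions. Set $\gamma=\min(s,1)$.

**Lemma B.1 (Posterior regularity).** *As functions of $(u,\zeta,\sigma)$, both $\bar\Delta$ and $F^\top\bar\Delta/\sigma$ belong to $\mathcal S^s$. As $(\zeta,\sigma)\to0$, the posterior law of $\Delta$ tends weakly to $\mathcal N(0,P_\pi)$, uniformly in $u$ and $f$. Moreover,*
$$|\bar\Delta|+\|S-P_\pi\|\le C(\sigma^\gamma+|\zeta|).\tag{13}$$

*Proof.* For $X=\Psi(u+\sigma z)$,
$$\Delta=\Psi'(u)z+\sigma Q,\qquad Q=\int_0^1(1-\theta)\,\Psi''(u+\theta\sigma z)[z,z]\,d\theta.$$
Thus $F^\top\Delta/\sigma=F^\top Q$ and $\omega=\exp(-|\Delta|^2/2+\zeta^\top F^\top Q)$.

Let $\phi$ be any of $1$, $\Delta$, $\Delta\Delta^\top$ and $F^\top\Delta/\sigma$. Insert a smooth cutoff $\chi(\sigma z)$, where $\chi$ has small support and equals one near zero. By (10), the discarded part of $\sigma^{-d}\mu[\omega\phi]$ is $O(e^{-c/\sigma^2})$, as is each of its derivatives. The retained part has the form
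$$\int\mathcal K(u,\zeta,\sigma,z)\,\tilde f(u+\sigma z)\,dz,\qquad \tilde f=f\circ\Psi.\tag{14}$$
Here $\mathcal K$ is smooth up to $\sigma=0$, and each of its derivatives is $O(e^{-c|z|^2})$.

To differentiate (14) at $u=u_0$, split $\tilde f$ into its Taylor polynomial at $u_0$ and a remainder bounded by $C|\cdot-u_0|^s$. The polynomial contributes bounded derivatives. For the remainder, substitute $u_1=u+\sigma z$ and differentiate the kernel $\sigma^{-d}\mathcal K(u,\zeta,\sigma,(u_1-u)/\sigma)$. Each derivative costs at most a factor $1/\sigma$ and preserves Gaussian decay, so the contribution is $O(\sigma^{s-|\alpha|})$.

Hence $\sigma^{-d}\mu[\omega\phi]\in\mathcal S^s$. Since $\sigma^{-d}\mu[\omega]\ge c$, the posterior means also lie in $\mathcal S^s$.

Finally, setting $\zeta=0$ and $\sigma=0$ changes the integrand of (14) by $O(\sigma^\gamma+|\zeta|)$ in $L^1$. At these values, $\Delta=\Psi'(u)z$ has posterior law $\mathcal N(0,P_\pi)$. This gives the remaining claims. ∎

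Put $\Lambda=\log N$, and define
$$\lambda(x)=1+\frac{\operatorname{dist}(x,t_*M)}{\tau_*},\qquad \mathcal G=\{x:\lambda(x)\le\Lambda\}.$$

**Lemma B.2 (Trajectories gain one derivative).** *Let $y$ solve $\dot y=v(y,t)$ with $y(t_*)=x\in\mathcal G$, and write $\lambda=\lambda(x)$. Then $y(1)=\lim_{t\to1}y(t)$ exists and lies in $M$. With $\xi=y(t)/t$,*
$$|\xi-y(1)|\le C\lambda\tau,\qquad |\pi(\xi)-y(1)|\le C\lambda\tau^{1+\gamma},\qquad |y^{(k+1)}(t)|\le C\lambda^C\tau^{s-k}.\tag{15}$$
*The residuals $r_i=y(t_{i+1})-y(t_i)-h\sum_jb_j\dot y(t_{i-j})$ satisfy*
$$\sum_{i=i_*+k-1}^{N-1}|r_i|\le C\lambda^Ch^{s+1}.\tag{16}$$

*Proof.* Write $\zeta=\sigma w$. By (1) and (11),
$$\frac{d\xi}{d\sigma}=\frac{\xi-m}{\sigma}=Fw-\bar\Delta.$$
Let $U$ and $\tilde U$ be the block rows of $(D\Xi)^{-1}$ corresponding to $u$ and $\zeta$. Since $\tilde U(u,0)=F^\top$, we can write $\tilde U=F^\top+\sum_l\zeta_lU_l$ with smooth $U_l$. Also $D\Xi\,(0,w)=Fw$. The singular term therefore cancels, leaving
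$$\frac{du}{d\sigma}=-U\bar\Delta,\qquad \frac{dw}{d\sigma}=-\frac{F^\top\bar\Delta}{\sigma}-\sum_lw_lU_l\bar\Delta.\tag{17}$$
By Lemma B.1, $|du/d\sigma|\le C$ and $|dw/d\sigma|\le C(1+|w|)$. The $\sigma$-interval has length $O(N^{-a})$. So $1+|w|\le2\lambda$ throughout, and the curve stays in one chart and converges as $\sigma\to0$. Together with (13), this gives the first two bounds in (15).

Let $\vartheta=(u,w,\sigma)$, and write (17) as $d\vartheta/d\sigma=G(\vartheta)$. By Lemma B.1, $G\in\mathcal S^s$ with constants polynomial in $\lambda$. We claim that
$$|\vartheta^{(j)}|\le C\lambda^C\sigma^{-(j-1-s)_+}\qquad(1\le j\le k+1).$$
This holds for $j=1$. The derivative $\vartheta^{(j+1)}$ is a sum of terms $D^rG[\vartheta^{(l_1)},\dots,\vartheta^{(l_r)}]$ with $l_1+\dots+l_r=j$. By induction and (12), the power of $1/\sigma$ in each term is at most
$$(r-s)_++\sum_{i=1}^r(l_i-1-s)_+\le(j-s)_+.$$
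This proves the claim, so $\vartheta\in\mathcal S^{s+1}$. The same holds for $y=\Xi(u,\sigma w)/(1+\sigma)$. Since $\sigma$ is a smooth function of $t$, the last bound in (15) follows.

The rule (5) is exact when $y$ is a polynomial of degree at most $k$. Taylor expansion at $t_i$ therefore gives
$$|r_i|\le C\lambda^C\Big(\int_{t_i}^{t_{i+1}}(t_{i+1}-t)^k(1-t)^{s-k}\,dt+h^{k+1}\tau_i^{s-k}\Big)\le C\lambda^Ch^{s+1}(N-i)^{s-k}.$$
This includes the last step, where the integrand is $(1-t)^s$. The sum converges because $k-s>1$. ∎

Let $\eta(\tau)=\sqrt{\log n/(n\tau^d)}$. The upper limit on $N$ gives $\eta(h)\le(\log n)^{-1/2}$.

**Lemma B.3 (Sampling error).** *For each fixed $A>0$ there is an event $\mathcal E$, with $\mathbb P(\mathcal E^c)\le n^{-A}$, on which*
$$|p_{n,t}/p_t-1|+|\bar\Delta_n-\bar\Delta|+\|S_n-S\|\le C\eta(\tau)$$
*for all $h\le\tau\le1/2$ and $\operatorname{dist}(\xi,M)\le r_0$. At each fixed such point,*
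$$\mathbb E\big[1_{\mathcal E}|\bar\Delta_n-\bar\Delta|^q\big]\le C(n\tau^d)^{-q/2}.$$

*Proof.* By (10), the entries of $\omega$, $\omega\Delta$ and $\omega\Delta\Delta^\top$ are bounded and have second moments $O(\sigma^d)$. They are also $n^C$-Lipschitz in $(\xi,\sigma)$. Bernstein's inequality and a union bound over a net of size $n^C$ bound all their empirical deviations by $C\sigma^d\eta(\tau)$, with the stated probability.

On this event $\mu_n[\omega]\ge\mu[\omega]/2\ge c\sigma^d$, and taking ratios proves the first claim. At a fixed point, Rosenthal's inequality and $n\sigma^d\ge1$ bound the $L^q$ norm of each deviation by $C\sqrt{\sigma^d/n}$. This proves the second. ∎

## C Proof of Theorem 3.2

Write $V=h^{1-d/2}n^{-1/2}$ and $R=h^{s+1}+V$, so that the goal is an error of $O(R)$. Call a quantity *negligible* if it decays faster than every power of $N$.

Let $T$ map $y(t_*)$ to $y(1)$ along the population flow. Almost every trajectory has finite length, because $\int|v|\,p_t\le\mathbb E|X-\epsilon|$. Thus $T$ is defined almost everywhere, and $T_\#p_{t_*}=\mu$. We compare $T_\#\hat p$ with $\mu$, and then $x_N$ with $T(x_{i_*})$.

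**Step 1: the law at time $t_*$.** Under both $p_{t_*}$ and $p_{n,t_*}$, the variable $\lambda$ is stochastically dominated by $1+|\epsilon|$. So both give negligible mass to $\mathcal G^c$. By Lemma A.2, so does $\hat p$.

Points of $\mathcal G$ are bounded, so by (8) their preimages satisfy $|\epsilon|\le C\log N/\tau_*\le N^{2a}$. Lemmas A.2 and B.3 therefore give, on $\mathcal E$,
$$\sup_{\mathcal G}|\hat p/p_{t_*}-1|\le\varepsilon_*:=C\big(h^{s+1}+\eta(\tau_*)\big).\tag{18}$$
Since $a\le1/(2d)$, we have $\eta(\tau_*)\le N^{1/4}\sqrt{\log n/n}$. If $N\ge\log^2n$, this is at most $V$, because $d\ge3$. Otherwise it is at most $Ch^{s+1}$. In both cases $\varepsilon_*\le CR$.

Let $p'$ equal $p_{t_*}$ outside $\mathcal G$, and let it be proportional to $\hat p$ on $\mathcal G$, with total mass one. Its total variation distance from $\hat p$ is negligible, and $|p'/p_{t_*}-1|\le3\varepsilon_*$. Hence $T_\#p'=g\mu$ with $|g-1|\le3\varepsilon_*$.

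Since $M$ is closed and connected, the equation $-\operatorname{div}\nabla\phi=(g-1)f$ on $M$ has a solution with $\|\nabla\phi\|_\infty\le C\varepsilon_*$. The densities $f_\theta=f+\theta(g-1)f$, for $0\le\theta\le1$, solve the continuity equation with velocity $\nabla\phi/f_\theta=O(\varepsilon_*)$. The $W_q$ distance between the endpoints of such a curve is at most the time integral of the $L^q$ norm of its velocity [24, Theorem 8.3.1]. Thus, on $\mathcal E$,
$$W_q(T_\#\hat p,\mu)\le CR.\tag{19}$$

**Step 2: following the population trajectory.** Work on $\mathcal E$, and fix $x=x_{i_*}\in\mathcal G$. By Lemma A.2, $x$ determines all the iterates. Let $y$ be the population trajectory from $x$, and put
$$e_i=x_i-y(t_i),\qquad \delta_i=(v_n-v)(y(t_i),t_i),\qquad P=P_{T(x)},\qquad \Pi=I-P.$$
For $i_*\le i\le i_*+k-1$, Lemmas A.2 and B.3 and Grönwall's inequality give $|e_i|\le Ch\varepsilon_*$.

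Suppose that $i<N$ and $|e_i|\le h$. By (15), every point of the segment from $y(t_i)$ to $x_i$ has $|\xi-T(x)|\le C\Lambda\tau_i$. Both $|\zeta|$ and $\|P_\pi-P\|$ are then $O(\Lambda\tau_i)$. Average $J_n$ along the segment, using (11), (13) and Lemma B.3. This gives
$$v_n(x_i,t_i)-v_n(y(t_i),t_i)=\Big(-\frac{\Pi}{\tau_i}+E_i\Big)e_i,\qquad \|E_i\|\le C\,\frac{\Lambda\tau_i^\gamma+\eta(\tau_i)}{\tau_i}.$$
Summing these bounds gives
$$h\sum_i\|E_i\|\le\kappa:=C\big(\Lambda N^{-a\gamma}+\eta(h)\big)=o(1).$$
As long as the preceding errors are at most $h$, we have, for $i\ge i_*+k-1$,
$$e_{i+1}=e_i-\sum_j\frac{b_j\,\Pi e_{i-j}}{N-i+j}+h\sum_jb_j\big(E_{i-j}e_{i-j}+\delta_{i-j}\big)-r_i.\tag{20}$$
Apply Lemma A.1 and (16), and absorb the term $C\kappa\max|e_j|$ into the left side. We obtain
$$\max_{i_*\le j\le i+1}|e_j|\le CZ(x),\qquad Z(x)=h\varepsilon_*+\lambda(x)^Ch^{s+1}+h\sum_{j=i_*}^{N-1}|\delta_j|.\tag{21}$$
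Since $\sum_ll^{-d/2}<\infty$, Lemma B.3 gives
$$Z\le Ch\big(\varepsilon_*+\Lambda^Ch^s+\eta(h)\big)=o(h).$$
Thus $|e_{i+1}|\le h$. By induction, (20) and (21) hold up to the final step.

**Step 3: averaging.** For fixed $x$, the trajectory $y$ does not depend on the training set. By Minkowski's inequality and the pointwise part of Lemma B.3,
$$\Big\|1_{\mathcal E}\,h\sum_j|\delta_j|\Big\|_{L^q}\le Ch\sum_{l\ge1}\big(n(lh)^d\big)^{-1/2}\le CV.$$
The density $\hat p$ depends on the training set, but (18) bounds it on $\mathcal G$ by the nonrandom density $2p_{t_*}$. All moments of $\lambda$ under $p_{t_*}$ are bounded. Therefore
$$\mathbb E\Big[1_{\mathcal E}\int_{\mathcal G}|e_N|^q\,\hat p\Big]\le C\int_{\mathcal G}\mathbb E[1_{\mathcal E}Z^q]\,p_{t_*}\le CR^q.\tag{22}$$
Outside $\mathcal E$ or $\mathcal G$, the output is within $C\log N$ of every point of $M$, by (8). With $A$ large in Lemma B.3, these cases contribute $O(R^q)$. Since $e_N=x_N-T(x_{i_*})$, combining (19) and (22) proves (6). ∎

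## D Lower bounds

*Proof of Proposition 3.1.* If $y=\sum_lw_lX_l$ is a convex combination of unit vectors, then
$$\varrho(y)^2\le\sum_lw_l|X_l-y|^2=1-|y|^2\le2(1-|y|).$$
Let $r=\mu[\varrho]\le2$, and consider the $6$-Lipschitz function
$$\phi(x)=2\big|1-|x|\big|-2r\varrho(x).$$
On the convex hull, $\phi\ge\varrho^2-2r\varrho\ge-r^2$, whereas $\mu[\phi]=-2r^2$. So $W_1(\mathrm{Law}(y),\mu)\ge r^2/6$. Writing $W$ for the distance in the proposition, we get
$$W\ge r^2/6-\sqrt D\,\mathbb E\nu.$$

Now condition on $(y,\nu)$ with $\nu>0$. With probability at least $3/4$, the output lies in a ball of radius $C\nu$ about $y$. Every hypersphere has area $O(\nu^{D-1})$ inside this ball, and the output density is $O(\nu^{-D})$. For small $c$, it follows that $\big||y+\nu g|-1\big|\ge c\nu$ with probability at least $1/2$. Hence $W\ge c\,\mathbb E\nu$. The two bounds give $W\ge cr^2$, and (3) completes the proof. ∎

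*Proof of Theorem 3.3.* We exhibit a statistic of the training set that remains visible in the output. We use Appendix C with $q=2$. For $K\ge1$, the range of $N$ gives
$$h^{s+1}\le K^{-(s+d/2)}V,\qquad R\le2V.$$
Negligible quantities now decay faster than every power of $n$. All $o(\cdot)$ terms are uniform in $N$ and $f$.

*The statistic.* Let $H=K_0h$, where the constant $K_0\ge1$ will be chosen before $K$. Constants denoted by $C'$ may depend on $K_0$. Define
$$\psi(x,X)=e^{-|x-X|^2/2H^2},\qquad \varphi(x)=(\mu_n-\mu)[\psi(x,\cdot)].$$
For $x\in M$, a variance computation and (9) give
$$\mathbb E|\nabla\varphi(x)|^2\le\frac{CH^{d-2}}n\le\frac{C'}{(nV)^2},\qquad \mathbb E|(I-P_x)\nabla\varphi(x)|^2\le\frac{C'h^2}{(nV)^2}.\tag{23}$$
The net argument of Lemma B.3 applies to $\varphi$ within distance one of $M$. Farther away, $\psi$ and its derivatives are negligible. After shrinking $\mathcal E$, we therefore have on that event
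$$\|\varphi\|_\infty+h^2\|\nabla^2\varphi\|_\infty\le C'h^d\eta(h).\tag{24}$$

Let $\mathcal I=\mathbb E\big[1_{\mathcal E}(\hat\mu_{n,N}-\mu)[\varphi]\big]$. Expand $\varphi$ to second order along an optimal coupling, around the point with law $\mu$. By (24) and Theorem 3.2, the expected remainder is at most $C'h^{d-2}\eta(h)V^2=o(1/n)$. Then (23) and Cauchy–Schwarz give
$$\mathcal I\le\frac{C'}{nV}\big(\mathbb E\,W_2^2(\hat\mu_{n,N},\mu)\big)^{1/2}+o(1/n).\tag{25}$$

*Reduction to the sampling errors.* We also have
$$(\hat\mu_{n,N}-\mu)[\varphi]=\int\big(\varphi(T+e_N)-\varphi(T)\big)\,\hat p+\int\varphi(T)\,(\hat p-p_{t_*}).$$
The set $\mathcal G^c$ contributes negligibly. By (18) and (24), the second integral is at most $C'Vh^d\eta(h)=C'h\sqrt{\log n}/n=o(1/n)$ in absolute value.

In the first integral, expand $\varphi$, replace $\hat p$ by $p_{t_*}$, and discard the normal part of $\nabla\varphi$. By (18) and (22)–(24), each operation costs $o(1/n)$ in expectation. Thus
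$$\mathcal I=\int_{\mathcal G}\mathbb E\big[1_{\mathcal E}\nabla\varphi(T)\cdot Pe_N\big]\,p_{t_*}+o(1/n).\tag{26}$$
Apply $P$ to (20) and sum over the steps:
$$Pe_N=h\sum_{i=i_*}^{N-1}c_i\,P\delta_i+O\big(h\varepsilon_*+\lambda^Ch^{s+1}+\kappa Z\big).$$
The coefficients $c_i$ are bounded. For $i\ge i_*+k-1$, they equal $\beta_{N-i}$, where $\beta_l=\sum_{j<\min(l,k)}b_j$. In particular $\beta_l=1$ for $l\ge k$. By (22) and (23), the error term contributes at most $C'h^{s+1}/(nV)+o(1/n)$ to (26).

On $\mathcal E$, with all quantities evaluated at $(y(t_i),t_i)$,
$$t_i\delta_i=\big(1+O(\eta(h))\big)\,\frac{\mu_n[\omega(\Delta-\bar\Delta)]}{\mu[\omega]}.$$
Dropping the first factor costs $o(1/n)$ in (26). All remaining quantities are polynomially bounded in $n$, so for large $A$ we may also drop $1_{\mathcal E}$. The training points are independent and $\mu[\omega(\Delta-\bar\Delta)]=0$. Therefore
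$$n\mathcal I\ge\int_{\mathcal G}h\sum_i\frac{c_i\Gamma_i}{t_i}\,p_{t_*}-C'\frac{h^{s+1}}V-o(1),\qquad \Gamma_i=\frac{\mu\big[\omega\,\nabla_x\psi(T,\cdot)\cdot P(\Delta-\bar\Delta)\big]}{\mu[\omega]}.\tag{27}$$

*Evaluation.* Fix $l=N-i$, and let $\theta=l/K_0$. By (15), $(X-T)/H=(\sigma/H)\Delta+o(1)$, and $\sigma/H\to\theta$. By Lemma B.1 and the tail bound (10), uniformly on $\mathcal G$,
$$H\Gamma_i\to\mathbb E_{z\sim\mathcal N(0,I_d)}\big[\theta|z|^2e^{-\theta^2|z|^2/2}\big]=\frac{d\,\theta}{(1+\theta^2)^{d/2+1}}=:\Upsilon(\theta).$$
For all $l$, (10) gives $|\Gamma_i|\le C\sigma^{-d}H^{d-1}$, so $h|\Gamma_i|\le C'l^{-d}$. By dominated convergence, the integral in (27) tends to
$$\frac1{K_0}\sum_{l\ge1}\beta_l\,\Upsilon(l/K_0).$$
As $K_0\to\infty$, this sum tends to $\int_0^\infty\Upsilon=1$. Fix $K_0$ so that it is at least $3/4$, and then fix $K$ so that $C'K^{-(s+d/2)}\le1/4$. Now $n\mathcal I\ge1/2-o(1)$, and (25) gives the lower bound in (7). The upper bound is Theorem 3.2. ∎

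*Proof of Eq. (4).* This is the usual Assouad construction [12, 13]. Let $b=n^{-1/(2s+d)}$, and choose $\asymp b^{-d}$ disjoint balls of radius $\asymp b$ centered on $M$. In each ball choose a smooth bump $\psi_j$ with
$$\int_M\psi_j=0,\qquad \int_M\psi_j^2\asymp b^d,\qquad \|\nabla^l\psi_j\|_\infty\le C_lb^{-l}.$$
Let $f_0$ be the uniform density. For small $c$ and all signs $\theta_j=\pm1$, the density $f_0+cb^s\sum_j\theta_j\psi_j$ defines a measure $\mu_\theta\in\mathcal F$. Every signed sum $b\sum_j\pm\psi_j$ is $C$-Lipschitz, so
$$W_1(\tilde\mu,\mu_\theta)\ge cb\sum_j\big|(\tilde\mu-\mu_\theta)[\psi_j]\big|.$$
Flipping $\theta_j$ changes $\mu_\theta[\psi_j]$ by $\asymp b^{s+d}$. The two laws of the training set then have Kullback–Leibler divergence $O(nb^{2s+d})=O(1)$. By the two-point testing bound, each summand has expectation at least $cb^{s+d}$ when $\theta$ is uniform. Summing gives a risk of at least $cb^{s+1}$. ∎
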